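# A Short Proof of the Matching Bounds for Discrete and Approximate Brouwer Fixed Points

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Chen and Deng proved that, for fixed $d\ge2$, the deterministic query complexity of finding a fixed point of a direction-preserving self-map of the $d$-dimensional grid of side $n$ is $\Theta(n^{d-1})$. We give a short, self-contained proof that includes their explicit constants and their running time. For $d\ge2$ and $n\ge6$, we show that the query complexity lies between $\lfloor (n-2)/4\rfloor^{d-1}/(2d)-1$ and $3n^{d-1}$. If also $n\ge d$, then $O(d^2(2n)^{d-1})$ time suffices.

The main simplification is in the lower bound. One local operation moves the fixed points from a cell of the grid to an adjacent cell, so a separator adversary can work directly on the function. We also recover, on their whole range of parameters, the bounds of Chen and Deng for approximate fixed points of Lipschitz maps.

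**Keywords:** Brouwer fixed point, direction-preserving function, query complexity, adversary argument

## 1. INTRODUCTION

Brouwer's theorem guarantees a fixed point, but does not say how many evaluations of the map are needed to locate one. For a grid of side $n$ in fixed dimension $d$, the work of Hirsch, Papadimitriou and Vavasis [7] gives the answer $\Theta(n)$ when $d=2$, and leaves a gap between $n^{d-2}$ and $n^d$ when $d>2$. Chen and Deng [2] closed the gap at $\Theta(n^{d-1})$, both for the direction-preserving maps of Iimura [8] and for Lipschitz maps.

The hard half of their theorem is the lower bound. Following [7], it hides the fixed point at the end of a long path, and it has two stages. The first shows that the end of a path is hard to find, using pipe paths, sparse sets and a strategy that are all defined by recursion on the dimension. The second converts a pipe path into a direction-preserving function.

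Each stage has since been revisited. Gerbner, Keszegh, Pálvölgyi, Rote and Wiener [6] gave a short argument for the path problem, in the spirit of the local search adversary of Llewellyn, Tovey and Trick [11]. It keeps the end of the path in the largest unqueried component. They do not construct Brouwer functions. Chen and Teng [3], on the way to a randomized lower bound, showed how to convert general grid paths into such functions. Their conversion first reroutes the path into a canonical form in which only certain turns occur. Combining [6] with [3] is the shortest earlier route to the lower bound that we know, and most of its length lies in the conversion.

We keep the adversary of [6] and dispense with the conversion. The construction in [3] computes every value from the nearby part of the path, so it must prescribe cross-sections that fit together at all turns. An adversary facing a deterministic algorithm has no such obligation. It can copy its current cross-section into the next cell, whatever that cross-section is. A projection does this when the path goes straight, and the map $(x_1,x_2)\mapsto(0,\max(x_1,x_2))$ does it when the path turns. The latter map is familiar as a *connection* in cubical homotopy theory [1]. The resulting Lemma 4 is the new step. It involves no orientations, no restriction on turns and no induction on $d$.

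For the upper bound we retain the plan of [2], which pads the grid and bisects it under the guidance of a parity on the boundary. Sperner's lemma also supplies such a parity, as in the work of Friedl, Ivanyos, Santha and Verhoeven [5]. However, the standard triangulation puts $(d-1)!$ simplices in each boundary cube, too many to list within the required time. We use a mod 2 form of the degree recursion of Stenger [12] and Kearfott [9]; see also Franek and Ratschan [4]. It can be viewed as a dual form of the count of bad cubes in [2], and both of its needed properties follow quickly from $\partial\partial=0$.

Section 2 states the main theorem. Sections 3 and 4 prove its upper and lower bounds, Section 5 treats Lipschitz maps, and Section 6 concludes. No proof depends on a cited result.

## 2. DEFINITIONS

Throughout, $d\ge2$, the unit vectors of $\mathbb Z^d$ are $e^1,\dots,e^d$, and $\|\cdot\|$ is the maximum norm. Points $x,y\in\mathbb Z^d$ are *neighbors* if $\|x-y\|\le1$. We write $[a,b]$ for an interval of integers.

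**Definition 1.** A *box* is a product of $d$ intervals. Its *dimension* is the number of factors with more than one point. Shrinking one such factor to an endpoint gives a *facet*. The union of the facets is the *boundary*, and the rest of the box is its *interior*.

**Definition 2.** A function $f$ with values in $\{0,\pm e^1,\dots,\pm e^d\}$ is *direction-preserving* if no two neighbors have opposite nonzero values. It is *bounded* on a box $A$ if $x+f(x)\in A$ for all $x\in A$. A function on $A$ with both properties is an *instance*.

The problem $\mathbf{DZP}^d$ asks for a zero of an instance, given by an oracle, on a box with at most $n$ points along each axis. Let $Q(n,d)$ and $T(n,d)$ be its deterministic worst-case query and time complexities. Time is measured on a unit-cost random access machine, and all constants in $O(\cdot)$ are absolute.

**Theorem 1.** *For $d\ge2$ and $n\ge6$,*
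$$\frac1{2d}\left\lfloor\frac{n-2}{4}\right\rfloor^{d-1}-1\;\le\;Q(n,d)\;\le\;3n^{d-1}.$$
*If also $n\ge d$, then $Q(n,d)\le T(n,d)=O(d^2(2n)^{d-1})$.*

This contains the main theorem of Chen and Deng [2, Theorem 2]. That theorem assumes $n>48d$ and gives the same time bound together with $\frac12\ell^{d-1}\le Q(n,d)\le7n^{d-1}$, where $\ell=\lfloor(n-1)/2^{10}\rfloor$. Its lower bound is trivial if $\ell=0$. Otherwise $\lfloor(n-2)/4\rfloor\ge8\ell$, and since $d\le2^{d-1}$, our lower bound is at least $\frac12(4\ell)^{d-1}-1\ge\ell^{d-1}$.

As in [2], the same bounds hold for finding a fixed point of a map $\mathcal F:A\to A$ such that $(\mathcal F_i(x)-x_i)(\mathcal F_i(y)-y_i)\ge0$ for all $i$ and all neighbors $x,y$. An instance $f$ gives the map $\mathcal F(x)=x+f(x)$. Conversely, $\mathcal F$ gives the instance that is zero at fixed points and elsewhere equals $\operatorname{sgn}(\mathcal F_i(x)-x_i)\,e^i$, for the least $i$ with $\mathcal F_i(x)\ne x_i$. Either translation costs one query and $O(d)$ time per evaluation.

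We always extend an instance on $A=\prod_i[p_i,q_i]$ to all of $\mathbb Z^d$ by the padding rule of [2]. For $x\notin A$, take the largest $i$ with $x_i\notin[p_i,q_i]$. Put $f(x)=e^i$ if $x_i<p_i$, and $f(x)=-e^i$ if $x_i>q_i$. By this rule and boundedness, every $x\in\mathbb Z^d$ satisfies
$$f(x)=e^i\ \Rightarrow\ x_i<q_i,\qquad\quad f(x)=-e^i\ \Rightarrow\ x_i>p_i.\tag{1}$$
A new value $e^i$ occurs only where $x_i<p_i$, so by (1) no neighbor has value $-e^i$. The case of a new value $-e^i$ is symmetric. Thus the extension is direction-preserving. It has no new zeros, and by (1) it is bounded on every box containing $A$. We may therefore assume $A=[0,n-1]^d$.

## 3. AN ALGORITHM FOR DZP

### 3.1 A Parity That Detects Zeros

**Definition 3.** A *$j$-cube* is a $j$-dimensional box whose factors have at most two points. A *$j$-chain* is a finite set of $j$-cubes, and chains are added modulo 2. The linear map $\partial$ sends a cube to the sum of its facets. The linear map $K_i$ keeps the cubes that contain a point of value $e^i$ and discards the others.

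We have $\partial\partial=0$, since a $(j-2)$-cube inside a $j$-cube lies in exactly two of its facets. We identify a $j$-dimensional box $B$ with the chain of all its $j$-cubes, so that $\partial B$ is the sum of the facets of $B$.

**Definition 4.** For a $(d-1)$-chain $Z$, let $w(Z)$ be the parity of the number of points in
$$K_1\,\partial K_2\,\partial K_3\cdots\partial K_d\,Z .$$
The *degree* of a $d$-dimensional box $B$ is $\deg B=w(\partial B)$.

The degree depends only on the values on the boundary of $B$. By linearity, it is additive modulo 2 when $B$ is cut into smaller boxes.

**Lemma 1.** *If $f$ has no zero in $B$, then $\deg B=0$.*

*Proof.* By additivity we may assume that $B$ is a single $d$-cube. Put $Z_d=\partial B$ and $Z_{i-1}=\partial K_iZ_i$ for $i=d,\dots,2$. We claim that only the values $\pm e^1,\dots,\pm e^i$ occur on the cubes of $Z_i$.

This holds for $i=d$. Suppose it holds for some $i\ge2$. Since $\partial Z_i=0$, the kept part and the discarded part of $Z_i$ have the same image $Z_{i-1}$ under $\partial$. So each cube of $Z_{i-1}$ lies in a kept cube, where $-e^i$ cannot occur, and in a discarded cube, where $e^i$ does not occur. This proves the claim for $i-1$.

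The points of $Z_1$ thus have values $\pm e^1$. They are pairwise neighbors, so they all have the same value, and $K_1Z_1$ is either empty or $Z_1$. Finally, $Z_1$ has even size because it is the image of a 1-chain under $\partial$. ∎

**Lemma 2.** *The box $[-1,n]^d$ has degree 1.*

*Proof.* Let $B_i=[-1,n]^i\times\{0\}^{d-i}$. By the padding rule, a boundary point of $B_i$ has value $e^i$ exactly when $x_i=-1$. For $i\ge2$, let $S$ be the part of $B_i$ where $x_i\le0$. Then $K_i\partial B_i$ is the sum of all facets of $S$ except $B_{i-1}$. That is, $K_i\partial B_i=\partial S+B_{i-1}$, and hence $\partial K_i\partial B_i=\partial B_{i-1}$. Applying this for $i=d,\dots,2$ leaves $K_1\partial B_1$, which is the single point $(-1,0,\dots,0)$. ∎

In particular, every instance has a zero.

### 3.2 The Bisection Algorithm

The algorithm maintains a box $B$ of degree 1 whose boundary values are known and nonzero. By Lemma 1, the interior of $B$ contains a zero. By Lemma 2, it can start with $B=[-1,n]^d$ without making any query. Round $t=0,1,2,\dots$ uses the axis $i=1+(t\bmod d)$:

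1. Query a middle layer of the interior of $B$ perpendicular to $e^i$. If a zero appears, output it.
2. Otherwise, the hyperplane of this layer cuts $B$ into two boxes with known nonzero boundary values. Their degrees sum to 1. Replace $B$ by the one of degree 1.

**Queries.** Let the interior of $B$ have $n_1\times\dots\times n_d$ points. Each $n_j$ starts at $n$, and a round on axis $i$ reduces $n_i$ to at most $n_i/2$. The interior is never empty, so the algorithm stops. At least $\lceil t/2\rceil$ of the rounds before round $t$ use an axis different from that of round $t$. Hence the number of queries is at most
$$\sum_{t\ge0}2^{-\lceil t/2\rceil}n^{d-1}=3n^{d-1}.$$

**Time.** We compute a degree as the sum of $w(F)$ over the $2d$ facets $F$ of the box. A facet perpendicular to $e^j$ contains $\prod_{l\ne j}(2n_l+3)$ cubes of all dimensions. Store them in an array indexed by their centers, so that the facets of a cube lie at fixed offsets from it.

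One pass in order of increasing dimension finds the set of values on each cube, as the union of the sets on two opposite facets. One pass in order of decreasing dimension then applies $K_d,\partial,K_{d-1},\dots,K_1$. Both passes take $O(d)$ time per cube.

A round on axis $l$ reduces $2n_l+3$ to at most $n_l+3\le\frac45(2n_l+3)$. For every $j$, at least $\lfloor t/2\rfloor$ of the first $t$ rounds avoid axis $j$. So round $t$, including its queries and the copying of boundary values, takes time
$$O\big(d^2\,(4/5)^{\lfloor t/2\rfloor}\,(2n+3)^{d-1}\big).$$
The total is $O(d^2(2n+3)^{d-1})$, which is $O(d^2(2n)^{d-1})$ when $n\ge d$. This proves the upper bounds in Theorem 1.

## 4. A LOWER BOUND FOR DZP

In this section we translate the domain to $A=[0,n-1]^{d-1}\times[-1,n-2]$. Let $k=\lfloor(n-2)/4\rfloor$. Cut $R=[0,4k]^d\subset A$ into $k^d$ translates of $[0,4]^d$, called *cells*. Two cells are *adjacent* if they share a facet.

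### 4.1 Blank Cells and the Head

**Definition 5.** A set is *blank* if all its points have value $-e^d$. A cell $H$ is the *head* of an instance if every zero is interior to $H$ and at most one facet of $H$ is not blank.

**Lemma 3.** *There is an instance with head $[0,4]^d$ in which all other cells are blank.*

*Proof.* Let $P$ consist of the layer $x_d=-1$ of $A$ together with $[1,3]^{d-1}\times\{0\}$. For $x\in P$, put $f(x)=\operatorname{sgn}(2-x_i)\,e^i$ for the least $i<d$ with $x_i\ne2$, and $f(x)=e^d$ if there is no such $i$. Put $f=0$ on $[1,3]^d$, and make the rest of $A$ blank.

No value points out of $A$. For $i<d$, the hyperplane $x_i=2$ strictly separates the values $e^i$ from the values $-e^i$. The value $e^d$ occurs only at $(2,\dots,2,-1)$ and $(2,\dots,2,0)$, whose neighbors in $A$ lie in $P\cup[1,3]^d$ and are not blank. So $f$ is an instance. Its non-blank points in $R$ lie in $[1,3]^{d-1}\times[0,3]$, which meets only one cell and only one facet of that cell. ∎

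The next lemma moves the head. Figure 1 shows an example.

```
   .  .  .  .  .  .  .  .  .        .  .  .  .  .  .  .  .  .
   .  0  0  0  .  .  .  .  .        .  →  →  →  →  0  0  0  .
   .  0  0  0  .  .  .  .  .        .  →  ↑  ↑  ↑  0  0  0  .
   .  0  0  0  .  .  .  .  .        .  →  ↑  ←  ←  0  0  0  .
   .  →  ↑  ←  .  .  .  .  .        .  →  ↑  ←  .  .  .  .  .
```

**Figure 1:** Two adjacent cells for $d=2$, before and after a move. Dots are blank points.

**Lemma 4.** *Let $f$ be an instance with head $H$, and let $H'$ be a blank cell adjacent to $H$. There is an instance $f'$ with head $H'$ that differs from $f$ only in the interior of the box $H\cup H'$. In particular, no point of any other cell changes.*

*Proof.* The facet $E=H\cap H'$ is blank. So we can choose a facet $D\ne E$ of $H$ such that all facets of $H$ other than $D$ are blank. The boundary of $D$ lies in those facets, so it is blank too.

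Choose coordinates for the positions, leaving the values untouched, in which $H=[0,4]^d$, the facet $D$ is $x_1=0$, and $E$ is either $x_1=4$ or $x_2=0$. Define $\rho:H\to D$ by
$$\rho(x)=\begin{cases}(0,\;x_2,\;x_3,\dots,x_d)&\text{if $E$ is }x_1=4,\\[2pt](0,\;\max(x_1,x_2),\;x_3,\dots,x_d)&\text{if $E$ is }x_2=0.\end{cases}$$
In both cases $\rho$ sends neighbors to neighbors, fixes $D$ pointwise, and sends every facet other than $D$ and $E$ into the boundary of $D$. Put
$$f'=f\circ\rho\ \text{ on }H,\qquad f'=0\ \text{ in the interior of }H',\qquad f'=f\ \text{ elsewhere}.$$

The last two properties of $\rho$ give $f'=f$ on every facet of $H$ except $E$. Hence only interior points of $H\cup H'$ change. It follows that $f'$ is bounded, and that the facets of $H'$ other than $E$ remain blank. Since $f$ has no zero on $D$, all zeros of $f'$ are interior to $H'$.

It remains to rule out neighbors $x,y$ with opposite nonzero values of $f'$. One of them, say $x$, must have changed. So $x$ is interior to $H\cup H'$, and $x\in H$ because $f'(x)\ne0$. If $y\notin H$, then $y$ is a boundary point of $H'$ at distance 1 from $E$, so it lies on a blank facet of $H'$ perpendicular to $E$. Its projection onto $E$ lies on the same facet and is also a neighbor of $x$. We may therefore assume $y\in H$. Then $\rho(x)$ and $\rho(y)$ are neighbors with opposite nonzero values of $f$, a contradiction. ∎

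### 4.2 The Large Component

The following estimate is essentially [6, Claim 3.1]. We prove it by the standard routing argument for bisection width [10].

**Lemma 5.** *If fewer than $k^{d-1}/(2d)$ cells are marked, then some connected component of the unmarked cells contains more than half of all cells.*

*Proof.* Index the cells by $[1,k]^d$. Join each of the $k^{2d}$ ordered pairs $(u,v)$ by a route of $d$ straight legs, where leg $i$ changes coordinate $i$ from $u_i$ to $v_i$. If leg $i$ visits a cell $c$, then $v_j=c_j$ for $j<i$ and $u_j=c_j$ for $j>i$. This fixes $d-1$ of the $2d$ coordinates of $(u,v)$, so $c$ lies on at most $dk^{d+1}$ routes.

Thus fewer than half of the routes meet a marked cell. For some $u$, more than half of the $k^d$ routes from $u$ avoid the marked cells, and their ends lie in one component. ∎

### 4.3 The Adversary

We allow a stronger kind of query, which will be useful in Section 5. A *probe* names a $d$-cube of $\mathbb Z^d$ and receives the values at all its $2^d$ points.

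**Theorem 2.** *Let $d\ge2$, $n\ge6$ and $k=\lfloor(n-2)/4\rfloor$. For every deterministic algorithm that makes fewer than $k^{d-1}/(2d)$ probes, there is an instance on $A$ for which no probed cube contains a zero.*

*Proof.* The adversary holds an instance, initially that of Lemma 3, and marks at most one cell per probe. Let $L$ be the component given by Lemma 5. The adversary maintains the following invariant:

> The head belongs to $L$, every other cell of $L$ is blank, and the instance agrees with all answers given so far.

All zeros and all changes will be interior to $R$. A probed cube that is not contained in $R$ misses this interior, and is simply answered from the current instance.

Any other probed cube lies in a cell. The adversary marks that cell and obtains a new large component $L'$. Since $L$ and $L'$ each contain more than half of the cells, they intersect, and so $L'\subseteq L$.

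Take a shortest path within $L$ from the head to $L'$, possibly of length zero, and move the head along it by Lemma 4. Each move alters only the two cells involved, so the next cell is still blank when its turn comes. Only the last cell of the path belongs to $L'$, so the other cells of $L'$ stay blank. The path avoids all previously marked cells, so the earlier answers remain true. The adversary now answers the probe from the new instance, and the invariant holds for $L'$.

On the final instance, the algorithm makes exactly these probes. The zeros of that instance are interior to the head, which is unmarked, so none lies in a probed cube. ∎

Given an algorithm for $\mathbf{DZP}^d$, replace each query by a probe containing the queried point, and add a probe containing the output. The last probe always contains a zero. Hence $Q(n,d)+1\ge k^{d-1}/(2d)$, which completes the proof of Theorem 1.

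## 5. APPLICATION TO APPROXIMATE FIXED POINTS

**Definition 6.** Let $I^d$ be the real unit cube. In the problem $\mathbf{AFP}^{M,d,m}$, an oracle evaluates a map $\mathcal F:I^d\to I^d$ such that $x\mapsto\mathcal F(x)-x$ is $M$-Lipschitz in the maximum norm. The task is to find $x$ with $\|\mathcal F(x)-x\|\le\varepsilon$, where $\varepsilon=2^{-m}$. We write $Q(M,d,m)$ and $T(M,d,m)$ for its deterministic query and time complexities.

**Theorem 3.** *Let $d\ge2$, $2^m\ge8$ and $N=2^mM\ge\max(60,d)$. Then*
$$\frac1{2d}\left\lfloor\frac N{60}\right\rfloor^{d-1}-1\;\le\;Q(M,d,m)\;\le\;3N^{d-1},\qquad T(M,d,m)=O(d^2(2N)^{d-1}).$$

This contains [2, Theorem 5]. That theorem assumes $N>192d^3$ and $2^m>4d$, and gives the same time bound together with $\frac14\ell^{d-1}-1\le Q(M,d,m)\le8\lceil N\rceil^{d-1}$, where $\ell=\lfloor N/(2^{13}d^2)\rfloor$. To compare the lower bounds, use $\lfloor N/60\rfloor\ge2\ell$ and $d\le2^{d-1}$.

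### 5.1 The Upper Bounds for AFP

We discretize as in [2]. Let $n=\lfloor N\rfloor$. For $r\in[0,n-1]^d$, put $x=r/(n-1)$ and $v=\mathcal F(x)-x$. Set $f(r)=0$ if $\|v\|\le\varepsilon$. Otherwise set $f(r)=\operatorname{sgn}(v_i)\,e^i$ for the least $i$ with $|v_i|>\varepsilon$.

The function $f$ is bounded because $\mathcal F$ maps into $I^d$. It is direction-preserving because $v$ changes by at most $M/(n-1)\le2\varepsilon$ between neighbors. Each value of $f$ costs one query and $O(d)$ time, and a zero of $f$ gives an approximate fixed point. Theorem 1 now yields both upper bounds.

### 5.2 The Lower Bound for AFP

Let $k=\lfloor N/60\rfloor$ and $n=4k+2$, so that $n-1\le5k\le N/12$. Let $f$ be an instance on $[0,n-1]^d$, extended to $\mathbb Z^d$. For $y\in\mathbb R^d$, let $\delta_i^{\pm}(y)$ be the distance in the maximum norm from $y$ to $f^{-1}(\pm e^i)$. Define $g:\mathbb R^d\to\mathbb R^d$ by
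$$g_i(y)=\max\big(0,\,1-\delta_i^+(y)\big)-\max\big(0,\,1-\delta_i^-(y)\big).$$
Let $C(y)$ be the $d$-cube $\lfloor y\rfloor+\{0,1\}^d$.

**Lemma 6.** *The map $g$ has the following properties.*

1. *It is 1-Lipschitz, and $\|g\|\le1$ everywhere.*
2. *The values of $f$ on $C(y)$ determine $g(y)$. If none of them is zero, then $\|g(y)\|\ge\frac12$.*
3. *If $g_i(y)>0$ then $y_i<n-1$, and if $g_i(y)<0$ then $y_i>0$.*

*Proof.* The sets $f^{-1}(e^i)$ and $f^{-1}(-e^i)$ are at distance at least 2, so at any point at most one of the two maxima is positive. Each maximum is 1-Lipschitz and at most 1. For part 1, it therefore remains to treat points with $g_i(y)>0>g_i(y')$. There the triangle inequality gives
$$g_i(y)-g_i(y')=2-\delta_i^+(y)-\delta_i^-(y')\le\|y-y'\|.$$
Part 2 holds because $C(y)$ contains every lattice point at distance less than 1 from $y$, and one of these is at distance at most $\frac12$. Part 3 follows from the implications (1) in Section 2. ∎

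For $x\in I^d$, put
$$\mathcal F(x)=x+3\varepsilon\,g(y),\qquad\text{where }\ y_i=\tfrac N3\left(x_i-\tfrac38\right).$$
By part 1, $\mathcal F(x)-x$ has Lipschitz constant at most $\varepsilon N=M$, and each coordinate moves by at most $3\varepsilon\le\frac38$. By part 3, coordinate $i$ increases only if $x_i<\frac58$ and decreases only if $x_i>\frac38$. So $\mathcal F$ maps $I^d$ into itself and is a legal input.

By part 2, one probe at $C(y)$ answers a query at $x$. Moreover, if $x$ is an approximate fixed point, then $\|g(y)\|\le\frac13$, so $C(y)$ contains a zero of $f$. Thus $Q(M,d,m)+1$ probes suffice to reach a zero of every instance. Theorem 2 gives $Q(M,d,m)+1\ge k^{d-1}/(2d)$, which completes the proof of Theorem 3.

## 6. CONCLUSION AND REMARKS

Both bounds come from the cost of separating the grid. Once the algorithm has queried a separating layer, a parity tells it which side contains a zero. As long as the unqueried cells have a component containing most of the grid, the adversary can keep the zeros inside it.

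Like the theorems of [2], our lower bounds concern deterministic algorithms only. The head moves in response to the queries, and the values in a cell may depend on the whole path that led there. This freedom is what makes Lemma 4 short, and it is also why the argument does not give the randomized lower bound of Chen and Teng [3].
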